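# Retuning a noisy saddle-node sensor in bounded time takes log log R spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that amplifies by operating next to a bifurcation must find that bifurcation again whenever its background changes. In Graf and Machta's model of the pit viper's thermal organ, this is done by feedback from action potentials. After a change $R$ times wider than the sensitive window, that feedback needs a time, or a number of spikes, proportional to $R$. Here we determine how far this can be improved. We work in the model's normal form, a saddle node driven by white noise, and allow any feedback that acts on the bifurcation parameter and sees only the spike times. With $k$ spikes, the time needed to return to within a sufficiently large fixed multiple of the window is $R^{5/(6^k-1)}$, up to factors independent of $k$ and $R$. Returning within a fixed, sufficiently long time takes $\log_6\ln R+O(1)$ spikes. Linear ramps attain both limits if spike times are read exactly. The lower bounds hold for every feedback waveform and follow from an inequality between the Fisher information of a spike and the dependence of its mean latency on the stimulus.

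## Main text

**Introduction**

Sensory systems often resolve changes far smaller than the variations of their background. Nerve fibers in the pit organ of snakes respond to about a millikelvin [1], in an animal whose temperature follows its surroundings. Graf and Machta [2] explained this sensitivity by placing the membrane voltage near a saddle-node bifurcation. For their parameters the sensitive window is about 2 mK wide. To keep the fiber inside it, they let each spike raise the channels' half-activation voltage by a small step, while a steady drift lowers it.

This feedback was designed for slow changes, and large ones are costly. With the parameters of Ref. [2], it needs about 100 minutes to compensate one kelvin of cooling, and about 30,000 spikes to compensate one kelvin of warming (SM, Section S6). Larger steps help only until a single step throws the fiber out of its window.

Is this cost a property of one feedback rule, or of the bifurcation? The usual information bound cannot decide. The voltage trace gains Fisher information at a constant rate [2], and bounds based on that rate, including general fluctuation–response inequalities [3], do not depend on the range to be searched. The feedback, however, sees only spikes. A fiber far below its bifurcation is silent, and one far above it fires before it has averaged much noise.

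In this paper we solve the problem, up to constant factors, for the normal form analyzed in Ref. [2]. Roughly speaking, each spike can reduce the uncertainty about the background to its sixth root, and no feedback can do better.

**Model definition**

Near the bifurcation, the rescaled voltage of Ref. [2] obeys

$$du=(u^2+\alpha)\,ds+dW,\qquad \alpha=\theta-c(s), \tag{1}$$

where $W$ is a standard Brownian motion. When $u$ reaches $+\infty$, a spike is fired and $u$ restarts from $-\infty$. We have split the distance $\alpha$ to the bifurcation into an unknown constant background $\theta$, the temperature, and the feedback $c$.

The sensitive window is $|\alpha|\lesssim1$. In terms of the effective channel number of Ref. [2], the unit of $\theta$ scales as $N_{\rm eff}^{-2/3}$ and the unit of time as $N_{\rm eff}^{1/3}$.

The fiber starts from reset at time zero. At that time and after each spike, a *feedback rule* chooses a locally integrable waveform $c$, which is followed until the next spike. The choice may depend measurably on all earlier spike times and on an independent random seed. We place no limit on amplitude, speed or memory.

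The rule stops no later than the $k$-th spike or a deadline $t$, whichever comes first, and registers only spikes strictly before $t$. It then sets $c$ to an estimate $\hat\theta$, leaving the mistuning $\theta-\hat\theta$. The best achievable mistuning is

$$\varepsilon_k(R,t)=\inf\Big\{\varepsilon:\ \text{some rule has } \mathbb P_\theta\big(|\hat\theta-\theta|\le\varepsilon\big)\ge\tfrac34\ \text{ for all }|\theta|\le R\Big\}.$$

**A fast ramp trades precision for range**

Suppose first that the feedback sweeps $\alpha$ upward at a speed $v\gg1$. The voltage forgets its past until it reaches the bottleneck near $u=0$, which it crosses in a time of order $v^{-1/3}$. Averaging white noise over that time leaves an error of order $v^{1/6}$. The spike therefore occurs at

$$\alpha=z\,v^{2/3}+O(v^{1/6}), \tag{2}$$

where $-z\approx-2.338$ is the first zero of the Airy function. This behavior is known from work on swept bifurcations and on the stochastic Airy operator [4–7].

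The first term of Eq. 2 is predictable and can be subtracted. A ramp that covers a range $R$ in time $t$ thus leaves an uncertainty $(R/t)^{1/6}$, which a second, slower ramp can search in turn. This suggests the sequence

$$R_0=R,\qquad R_i=(R_{i-1}/t)^{1/6},\qquad\text{so that}\qquad R_k=R^{\,6^{-k}}\,t^{-(1-6^{-k})/5}. \tag{3}$$

**What a single spike can reveal**

Could a more elaborate waveform do better? It might use pulses to amplify small voltage differences, hold the voltage near an unstable point, or wait for rare escapes. Our first result covers all such strategies.

**Theorem 1.** *Fix any waveform in Eq. 1 and any deadline $t$. Let $S$ be the minimum of $t$ and the first spike time. Let $I(\theta)$ be the Fisher information of $S$, and let $m(\theta)=\mathbb E_\theta S$. For every $\theta$ and every $0<w\le1$,*

$$I(\theta)\le C_0\left[\,w+m(\theta)-m\big(\theta+6w^{-2}\big)\right], \tag{4}$$

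*where $C_0$ is an absolute constant.*

Here $I$ is the full Fisher information, with no approximation by moments. The voltage-trace bound is $I\le m$, which counts the entire wait for the spike. Equation 4 counts only a time $w$ plus the part of the wait that a stronger stimulus would remove.

The reason is the curvature of the drift. If the fiber would still be silent under an extra drive $w^{-2}$, then its voltage has a memory of order at most $w$.

Since $m$ can decrease by at most $t$ in total, a spike cannot be very informative at all backgrounds. For $R\ge t$, averaging Eq. 4 gives (Section S3)

$$\frac1{2R}\int_{-R}^{R}I(\theta)\,d\theta\le 7C_0\,(t/R)^{1/3}. \tag{5}$$

This matches the precision of the linear ramp.

**The cost of recovery**

Applying Theorem 1 spike by spike shows that Eq. 3 is the correct law for all feedback rules.

**Theorem 2.** *There is an absolute constant $C$ such that, for the dynamics of Eq. 1 and all $k\ge1$, $t\ge1$ and $R$ with $R_k\ge1$,*

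$$R_k/C\ \le\ \varepsilon_k(R,t)\ \le\ C\,R_k. \tag{6}$$

*The upper bound is attained by $k$ linear ramps.*

The condition $R_k\ge1$ restricts attention to reaching the window, as opposed to measuring within it. Because $C$ does not depend on $k$, we can solve for either resource.

**Corollary 3.** *For the dynamics of Eq. 1:*

*(a) Fix $\varepsilon\ge C$. For all $R\ge1$ and $k\ge1$, the infimum of the times $t\ge1$ with $\varepsilon_k(R,t)\le\varepsilon$ lies between $(C\varepsilon)^{-6}R^{5/(6^k-1)}$ and $R^{5/(6^k-1)}$.*

*(b) Fix any $\varepsilon>0$ and then any sufficiently large $t$. As $R\to\infty$, the least $k$ with $\varepsilon_k(R,t)\le\varepsilon$ is $\log_6\ln R+O(1)$.*

One, two and three spikes thus require times of order $R$, $R^{1/7}$ and $R^{1/43}$. After cooling, the feedback of Ref. [2] acts as a single slow ramp. Its linear recovery time is optimal in order among rules that are tuned by their first spike, but one additional spike reduces that time to its seventh root.

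The range need not be known in advance. One preliminary spike bounds $|\theta|$ well enough to recover in bounded time with $\log_6\ln(3+|\theta|)+O(1)$ spikes (Section S5).

**Discussion**

We have found the tradeoff between time, spikes and range for a noisy saddle node that tunes itself from its own output. For a fixed range in kelvin, $R\propto N_{\rm eff}^{2/3}$. Within the normal form, recovery then takes a physical time proportional to $N_{\rm eff}$ with one spike and to $N_{\rm eff}^{3/7}$ with two. The resting interspike interval is proportional to $N_{\rm eff}^{1/3}$, so a few spikes remove almost all of the delay.

Feedback that holds a system near an instability has been studied in hearing and in control theory [8, 9]. Noisy passage through a fold under a prescribed ramp also has a long history [4–6]. Its link to random Schrödinger operators rests on the Riccati transformation used by Halperin [10]. Ramírez, Rider and Virág [7] showed that the explosion law of the ramped equation is a Tracy–Widom law. Our analysis of one ramp is a quantitative, finite-time version of their quadratic-form argument, and we do not claim Eq. 2 as new.

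The closest work on choosing the waveform is that of Iolov, Ditlevsen and Longtin [11], who numerically optimized a stimulus for estimating a parameter from first-passage times. To our knowledge, the bound over all waveforms, Eq. 4, and the law of Eq. 6 are new. The proofs borrow the Bayesian Fisher information of van Trees [12] and a quadratic partition of unity from IMS localization [13]. Successive refinement by feedback goes back at least to Schalkwijk and Kailath [14]. Doubly logarithmic numbers of rounds also arise, by a different mechanism, in batched bandit problems [15].

How much depends on the normal form? The lower bounds also hold for a finite reset and threshold and any drift $f$ with $f''\ge2$ (Section S3). Some curvature is essential: a perfect integrator with unlimited voltage range could accumulate evidence far below threshold and report it in one spike. We have not proved either bound for the full sigmoidal channel model.

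Finally, the ramps assume exact timing and a background that stays constant during recovery. An error $\eta$ in reading a spike time adds $v\eta$ to the error of that ramp, whereas the lower bounds remain valid. Our constants are also large, so the theorems establish scaling laws and give no useful numerical limits for snakes. A leading-order estimate suggests that two ramps could reduce an uncertainty of $\pm10$ K to about 2 mK in 0.4 s (Section S6). Whether a fiber can implement such ramps is an experimental question.

---

# Supplemental Material

We first formulate the dynamics for each noise path and show how the voltage forgets (S1). We then prove Theorem 1 (S2), the two halves of Theorem 2 (S3, S4), and Corollary 3 (S5). Numerical estimates follow in S6. We use Girsanov's theorem, optional stopping and Doob's inequality in their standard forms [16].

## S1 Pathwise form of the dynamics

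Measure time from the last reset, and write the integrated input as $X(s)=\int_0^s\alpha+W_s$. For any continuous $X$ with $X(0)=0$, solve the linear system

$$\psi'=p-X\psi,\qquad p'=Xp-X^2\psi,\qquad \psi(0)=0,\quad p(0)=1 .$$

Let $T[X]\in(0,\infty]$ be the first positive zero of $\psi$. On $(0,T)$, the function $u=-\psi'/\psi$ satisfies $(u-X)'=u^2$. It starts at $-\infty$ and, if $T$ is finite, ends at $+\infty$. Thus $u$ solves Eq. 1, and the stopping time $T$ is the spike time.

### S1.1 Comparing two inputs

Let $X_2=X_1+\int\beta$ with $\beta$ bounded. Direct differentiation gives

$$\psi_1'\psi_2-\psi_2'\psi_1=\int_0^s\beta\,\psi_1\psi_2 . \tag{S1}$$

Before either spike, the left side equals $\psi_1\psi_2(u_2-u_1)$. Two facts follow.

* **Comparison.** If $\beta\ge0$, then $u_2\ge u_1$ until the first spike, and $T[X_2]\le T[X_1]$.
* **Merging.** If the trajectories meet before firing, they coincide for as long afterwards as $\beta=0$, up to and including the spike.

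### S1.2 A silent fiber forgets

**Lemma 1.** *Let $w,s_0>0$, $\Delta=w^{-2}$ and $0<\delta<\Delta/2$. Suppose that $T[X+\Delta s]>s_0+w$. Let $\beta=\delta$ before $s_0$ and $\beta=-2\delta$ afterwards. Then the trajectories with inputs $X$ and $X+\int\beta$ meet during $(s_0,s_0+w]$, before either has fired.*

*Proof.* Write $u_0,u_\beta,u_\Delta$ for the three trajectories. By comparison, none fires by time $s_0+w$. Put $D=u_\Delta-u_0>0$ and $r=(u_\beta-u_0)/D\le1$. Then

$$r'=\frac{\beta-r\Delta}{D}-r(1-r)D . \tag{S2}$$

Equation S1 and $\psi(s)\sim s$ give $r(0+)=\delta/\Delta$. On $(0,s_0)$ we have $r>0$, and $r'<0$ whenever $r>\delta/\Delta$. Hence $0<r(s_0)\le\delta w^2<1/2$.

After $s_0$, as long as $r>0$, it decreases and satisfies

$$r'\le-\frac{2\delta}{D}-\frac{rD}{2}\le-2\sqrt{\delta r}.$$

So $\sqrt r$ starts at or below $w\sqrt\delta$ and falls at a rate of at least $\sqrt\delta$. It reaches zero by time $s_0+w$. ∎

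### S1.3 A variational criterion for firing

For $\varphi\in H_0^1(0,s)$, define

$$Q(\varphi)=\int\varphi'^2-\int\varphi^2\,dX,\qquad\text{where}\quad \int\varphi^2dX:=-2\int X\varphi\varphi' .$$

On $(0,T)$ we have the identity

$$(\varphi'+u\varphi)^2=\varphi'^2+2X\varphi\varphi'+\big((u-X)\varphi^2\big)'.$$

The boundary term vanishes at $0$, since $u(r)\sim-1/r$ and $\varphi(r)^2=o(r)$. For $\varphi=\psi\mathbf 1_{[0,T]}$ it equals $-p\psi$, which also vanishes at $T$. Therefore

$$T>s\ \Rightarrow\ Q\ge0\ \text{on }H_0^1(0,s),\qquad\qquad T\le s\ \Rightarrow\ Q(\psi\mathbf 1_{[0,T]})=0 . \tag{S3}$$

## S2 Fisher information in a single interval

By Girsanov's theorem, the law of $S$ at background $\theta$ has density $\mathbb E_0[e^{\theta W_t-\theta^2t/2}\mid S]$ with respect to its law at background $0$. This density is almost surely positive and smooth in $\theta$. Its score is $\mathbb E_\theta[W_S\mid S]$, where $W$ is the noise in Eq. 1. In particular, the score has mean zero, and

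$$I(\theta)\le\mathbb E_\theta S,\qquad \sqrt{I(\theta)}=\sup\big\{|\partial_\theta\mathbb E_\theta h(S)|:\ h\text{ bounded},\ \mathbb E_\theta h(S)^2\le1\big\}. \tag{S4}$$

To prove Theorem 1, we cancel a small change of $\theta$ by changing the noise only during the last part of the interval. The start of that part cannot be predicted, so we construct one change for each possible start and combine them with smooth weights.

Fix $\theta$, $t>0$ and $0<w\le1$, and let $\Delta=w^{-2}$. Write $S_a(W)$ for the value of $S$ at background $\theta+a$ with noise path $W$. It is nonincreasing in $a$. Put

$$G=\mathbb E(S_0-S_{6\Delta})=m(\theta)-m(\theta+6\Delta).$$

Call $\tilde W$ a *$\zeta$-perturbation* of $W$ if $\tilde W-W=\int b$ with $|b|\le\zeta$. Comparison then gives

$$S_{a+\zeta}(W)\le S_a(\tilde W)\le S_{a-\zeta}(W). \tag{S5}$$

### S2.1 Weights

For integers $j\ge0$, let $\lambda_j=\sup\{a:S_a>jw\}$. This sequence is nonincreasing, with $\lambda_0=+\infty$ and $\lambda_j=-\infty$ for $jw\ge t$. By Eq. S5, a $\zeta$-perturbation changes finite values by at most $\zeta$ and preserves infinite ones.

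For the finitely many $j$ with $jw<t$, define

$$q_j=\min\Big\{1,\ \big(\lambda_j/\Delta-2\big)_+,\ \big(4-\lambda_{j+1}/\Delta\big)_+\Big\},\qquad \hat q_j=\frac{q_j}{|q|},\qquad \chi_j=\hat q_j^{\,2},$$

where $|q|$ is the Euclidean norm. The last $j$ with $\lambda_j\ge3\Delta$ has $q_j=1$. Hence $|q|\ge1$ and $\sum_j\chi_j=1$.

Call $j$ *active* for $W$ if

$$S_{5\Delta}(W)-w\le jw<S_\Delta(W).$$

Suppose $q_j(\tilde W)>0$ for some $\zeta$-perturbation with $\zeta<\Delta$. Then $\lambda_j(W)>\Delta$ and $\lambda_{j+1}(W)<5\Delta$, so $j$ is active for $W$. The number $n$ of active indices satisfies

$$n\le2+(S_\Delta-S_{5\Delta})/w,\qquad \mathbb En\le2+G/w . \tag{S6}$$

### S2.2 Cancelling a change of background

Let $0<\delta<\Delta/3$. For $j\ge2$, set $s_j=(j-1)w$. Let $s_j^*$ be the first meeting time of the two trajectories in Lemma 1 with $s_0=s_j$, or $jw$ if they have not met by then. For $j=0,1$, set $s_j=s_j^*=0$. Define

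$$b_j(s)=\mathbf 1\{s_j\le s<S_0\}+2\cdot\mathbf 1\{s_j\le s<s_j^*\},\qquad W^j=W-\delta\int b_j .$$

The process $b_j$ is adapted, is bounded by $3$, and vanishes after $t$.

Suppose $j$ is active, so that Lemma 1 applies when $j\ge2$. Compare background $\theta+\delta$ and noise $W^j$ with background $\theta$ and noise $W$. The extra drive is $\delta$ until $s_j$, then $-2\delta$ until the trajectories meet, and then zero until $S_0$. By merging,

$$S_\delta(W^j)=S_0(W).$$

In particular, this holds whenever $\chi_j(W^j)>0$.

Put $M_j=\int b_j\,dW$ and $Z_j=\exp\big(\delta M_j-\frac{\delta^2}2\int b_j^2\big)$. Under the measure $Z_j\,d\mathbb P$, the path $W^j$ is a Brownian motion. For bounded $h$, it follows that

$$\mathbb E\,h(S_\delta)=\sum_j\mathbb E\big[h(S_\delta)\chi_j\big]=\mathbb E\Big[h(S_0)\sum_jZ_j\,\chi_j(W^j)\Big]. \tag{S7}$$

We now expand the last sum. Each $q_i(W^j)$ differs from $q_i(W)$ by at most $\eta=3\delta/\Delta$, and both vanish unless $i$ is active. Since both vectors have norm at least one,

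$$|\hat q_j(W^j)-\hat q_j(W)|\le\eta+\hat q_j(W)\,\eta\sqrt n .$$

The vector $(\hat q_j(W^j))_j$ is supported on active indices, so it lies within $2\eta\sqrt n$ of the unit vector $\hat q(W)$. Hence

$$\Big|\sum_j\chi_j(W^j)-1\Big|\le12\,\delta\sqrt n/\Delta+O(\delta^2).$$

Also, $\chi_j(W^j)-\chi_j(W)=O(\delta)$ uniformly, and $Z_j=1+\delta M_j+O(\delta^2)$ in $L^2$. The constants in these error terms depend only on $t$ and $w$.

Let $\sigma=S_{5\Delta}$, and let $\Omega$ be the oscillation (maximum minus minimum) of $W$ on $[(\sigma-2w)_+,S_0]$. For active $j$, both $s_j$ and $s_j^*$ lie in this interval, so $|M_j|\le3\Omega$. Thus $|\sum_j\chi_j(W)M_j|\le3\Omega$.

Subtract $\mathbb Eh(S_0)$ from Eq. S7, divide by $\delta$, and let $\delta\to0$. The Cauchy–Schwarz inequality and Eq. S4 give

$$\sqrt{I(\theta)}\le3\sqrt{\mathbb E\Omega^2}+12\,w^2\sqrt{\mathbb En}. \tag{S8}$$

### S2.3 Size of the noise before the spike

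Let $\Omega_+$ and $\Omega_-$ be the oscillations of $W$ on $[\sigma,S_0]$ and $[(\sigma-2w)_+,\sigma]$, so that $\Omega\le\Omega_++\Omega_-$. Because $\sigma\le S_0$ are bounded stopping times, Doob's inequality gives

$$\mathbb E\Omega_+^2\le16\,\mathbb E(S_0-\sigma)\le16G .$$

The term $\Omega_-$ looks backward from a stopping time and needs a separate argument. Define the events

$$A_j=\{jw<\sigma\le(j+1)w\},\qquad A_j^+=\{S_{4\Delta}>jw,\ \ S_{6\Delta}\le(j+1)w\}.$$

Counting indices as in Eq. S6 gives $\sum_j\mathbb P(A_j^+)\le2+G/w$. Let $l=(j-2)_+w$, and let $O_j$ be the maximum of $|W_s-W_l|$ on $[l,(j+1)w]$. On $A_j$ we have $\Omega_-\le2O_j$.

Fix $x>0$. Starting at time $l$, subtract a drift $w^{-1/2}$ from $W$. Stop when $W_s-W_l$ reaches $x\sqrt w$, or at time $(j+1)w$ if that comes first. The resulting path is Brownian under a change of measure whose density is at least $e^{x-3/2}$ whenever the level is reached.

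Since $w^{-1/2}\le\Delta$, Eq. S5 shows that the new path lies in $A_j^+$ whenever $W$ lies in $A_j$. Repeating the argument with the opposite sign yields

$$\mathbb P\big(A_j,\ O_j\ge x\sqrt w\big)\le2e^{3/2-x}\,\mathbb P(A_j^+).$$

Integrating against $2x\,dx$ gives $\mathbb E[O_j^2;A_j]\le18w\,\mathbb P(A_j^+)$. Therefore

$$\mathbb E\Omega_-^2\le72(2w+G),\qquad \mathbb E\Omega^2\le288(w+G).$$

Together with Eqs. S6 and S8, this gives

$$I(\theta)\le18\cdot288\,(w+G)+288\,w^4(2+G/w)\le6000\,(w+G).$$

Theorem 1 holds with $C_0=6000$. ∎

## S3 Lower bound for arbitrary feedback

### S3.1 Averaging over backgrounds

Let $\mu$ be a probability density bounded by $P$, and consider any deadline of at most $t$. The function $m$ is nonincreasing with values in $[0,t]$, so $\int[m(\theta)-m(\theta+a)]\,d\theta\le at$ for $a>0$. Theorem 1 gives

$$\int I\mu\le C_0\big(w+6tP/w^2\big).$$

Choosing $w=\min\{1,(tP)^{1/3}\}$ and writing $C_1=7C_0$, we obtain

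$$\int I\mu\le C_1\max\big\{(tP)^{1/3},\,tP\big\}. \tag{S9}$$

This proves Eq. 5.

### S3.2 Following the posterior

Fix a rule, and draw $\theta$ from the density $\mu_0(\theta)=R^{-1}\cos^2(\pi\theta/2R)$ on $[-R,R]$. We may assume that the rule observes $k$ intervals, each censored at the time remaining. Intervals after the deadline have length zero and carry no information.

Let $\mu_i$ be the posterior given the seed and the first $i$ intervals, and define

$$F_i=\int\frac{\mu_i'^{\,2}}{\mu_i},\qquad f_i=\mathbb EF_i,\qquad f_0=\pi^2/R^2 .$$

Each $\mu_i$ is continuously differentiable and vanishes at $\pm R$. Therefore

$$\sup\mu_i\le\tfrac12\int|\mu_i'|\le\tfrac12\sqrt{F_i}. \tag{S10}$$

Given the past, interval $i$ starts from reset with a fixed waveform and fresh noise. Denote its Fisher information by $I_i(\theta)$. The derivative $\partial_\theta\log\mu_i$ is the sum of $\partial_\theta\log\mu_{i-1}$ and the score of this interval. That score has mean zero given $\theta$ and the past, so

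$$f_i=f_{i-1}+\mathbb E\int I_i\,\mu_{i-1}.$$

The interval lengths sum to at most $t$, so Eq. S4 gives $f_i\le f_0+t$. Equations S9 and S10, with Jensen's inequality, also give

$$f_i\le f_{i-1}+C_1\Big[(t^2f_{i-1})^{1/6}+(t^2f_{i-1})^{1/2}\Big]. \tag{S11}$$

Since $t\ge1$, $R_k\ge1$ and $R_{i-1}=tR_i^6$, all of $R_0,\dots,R_k$ are at least one. We claim that $f_i\le B/R_i^2$ with $B=16C_1^2$. This holds for $i=0$. The induction step has two cases.

* If $tR_i^5<2$, then $t<2$ and $R_i<2$. Hence $f_i\le\pi^2+2\le48/R_i^2$.
* If $tR_i^5\ge2$, insert the induction hypothesis $t^2f_{i-1}\le BR_i^{-12}$ into Eq. S11. This gives $f_i\le(B/4+2C_1\sqrt B)/R_i^2\le B/R_i^2$.

For any estimate $\hat\theta$, Eq. S10 now implies

$$\mathbb P\big(|\hat\theta-\theta|\le\varepsilon\big)\le2\varepsilon\,\mathbb E\sup\mu_k\le\varepsilon\sqrt{f_k}\le4C_1\varepsilon/R_k .$$

Success with probability $3/4$ thus requires $\varepsilon\ge3R_k/(16C_1)$. This is the lower bound in Theorem 2. ∎

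### S3.3 Other convex drifts

The lower bound uses the form of the drift only through comparison, merging and Lemma 1. Replace $u^2$ by any $f\in C^2(\mathbb R)$ with $f''\ge2$, and take a finite reset and threshold. Comparison and merging follow from uniqueness for the ordinary differential equation satisfied by $u-X$.

In Lemma 1 we still have $r(0+)=\delta/\Delta$. All second divided differences of $f$ are at least one, so Eq. S2 holds with "$\le$" when $0<r\le1$. The rest of the proof is unchanged.

## S4 Ramps that attain the bound

### S4.1 Two estimates for the Airy form

Let $\mathcal E(g)=\int_0^\infty(g'^2+xg^2)\,dx$ for functions with $g(0)=0$, and let $\|\cdot\|$ be the $L^2$ norm. The minimum of $\mathcal E(g)/\|g\|^2$ is $z$, attained by $g_*(x)=\mathrm{Ai}(x-z)$.

First, for every $L>0$ there is a nonzero $g\in H_0^1(0,L)$ with

$$\mathcal E(g)\le(z+\pi^2/L^2)\,\|g\|^2. \tag{S12}$$

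To see this, multiply $g_*$ by $\cos(\pi(x-x_0)/L)\,\mathbf 1\{|x-x_0|<L/2\}$. Integrate the energy and the squared norm of the product over $x_0\in\mathbb R$. The ratio of the two integrals is $z+\pi^2/L^2$, so some $x_0$ does at least this well. Translating the product left into $[0,L]$ can only lower its energy.

Second, let $\mathsf B$ be a Brownian motion and $y\ge6$. With probability at least $1-4e^{-y^2/50}$,

$$\Big|\int g^2\,d\mathsf B\Big|<y\,\mathcal E(g)\quad\text{for all nonzero }g\in H_0^1(0,\infty)\text{ with bounded support}. \tag{S13}$$

Indeed, let $\omega_n=\max_{[n,n+1]}|\mathsf B-\mathsf B(n)|$. Integration by parts, together with $g(n+1)^2\le\int_n^{n+1}(g^2+2|gg'|)$, gives

$$\Big|\int_n^{n+1}g^2d\mathsf B\Big|\le\omega_n\int_n^{n+1}\big(g^2+4|gg'|\big)\le\frac{3\,\omega_n}{\sqrt{n+1}}\int_n^{n+1}\big(g'^2+(n+1)g^2\big).$$

The integrals on the right sum to at most $\mathcal E(g)+\|g\|^2\le\frac32\mathcal E(g)$. So Eq. S13 holds if $\omega_n\le y\sqrt{n+1}/5$ for all $n$. By the reflection principle, this fails with probability at most $\sum_{n\ge1}2e^{-ny^2/50}\le4e^{-y^2/50}$.

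### S4.2 One ramp

**Lemma 2.** *Suppose that $|\theta-\theta_{\rm old}|\le\rho$, and that*

$$y\ge80,\qquad v\ge y^3,\qquad \tau\ge\sqrt{20/y},\qquad v\tau\ge8\rho .$$

*Starting from reset, apply $c(s)=\theta_{\rm old}+\rho+v\tau/4-vs$. At the spike time $T$, set $\theta_{\rm new}=c(T)+zv^{2/3}$. With probability at least $1-8e^{-y^2/50}$,*

$$T<\tau\qquad\text{and}\qquad|\theta-\theta_{\rm new}|\le5y\,v^{1/6}.$$

*Proof.* The drive is $\alpha(s)=\alpha_0+vs$, where $-2\rho-v\tau/4\le\alpha_0\le-v\tau/4$. Put $\kappa=yv^{-1/2}\le1$, and define deterministic times $s_\pm$ by

$$\alpha(s_-)=(1-\kappa)z\,v^{2/3},\qquad\alpha(s_+)=(z+5\kappa)\,v^{2/3}.$$

Both are at least $\tau/4$. Since $\tau v^{1/3}\ge\sqrt{20y}\ge40$, we also have $s_+\le8v^{-1/3}+2\rho/v+\tau/4<\tau$.

For $s=s_\pm$, substitute $\varphi(r)=g(v^{1/3}(s-r))$ in $Q$, with $g\in H_0^1(0,L)$ and $L=sv^{1/3}$. This gives

$$v^{-1/3}Q(\varphi)=\mathcal E(g)+v^{-1/2}\int g^2d\mathsf B-\alpha(s)\,v^{-2/3}\|g\|^2 .$$

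Here $\mathsf B(x)=v^{1/6}(W_{s-xv^{-1/3}}-W_s)$ is a Brownian motion, which we extend independently beyond $L$. With the stated probability, Eq. S13 holds for both choices of $s$. Assume that it does.

At $s_-$, every nonzero $g$ satisfies

$$v^{-1/3}Q(\varphi)>(1-\kappa)\big(\mathcal E(g)-z\|g\|^2\big)\ge0.$$

Equation S3 then implies $T>s_-$.

At $s_+$, we have $\pi^2/L^2\le\kappa$, because $L\ge\tau v^{1/3}/4$ and $\tau^2v^{1/6}y\ge20\sqrt y>16\pi^2$. The function in Eq. S12 therefore gives

$$v^{-1/3}Q(\varphi)\le\big[(1+\kappa)(z+\kappa)-z-5\kappa\big]\|g\|^2<0.$$

Hence $T\le s_+$. Since $\theta-\theta_{\rm new}=\alpha(T)-zv^{2/3}$, the error is at most $5\kappa v^{2/3}=5yv^{1/6}$. ∎

### S4.3 A sequence of ramps

For $0\le i\le k$, write $j=k-i+1$ and set

$$y_i=20\cdot4^{j},\qquad \rho_i=5y_i^{3/2}R_i,\qquad v_i=y_i^3R_i^6,\qquad\tau_i=2^{-j}t .$$

Start from the estimate $0$, whose error is at most $R\le\rho_0$. In stage $i=1,\dots,k$, apply Lemma 2 with $(\rho,y,v,\tau)=(\rho_{i-1},y_i,v_i,\tau_i)$. If a stage overruns its time, stop and output $0$.

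The first three hypotheses hold because $j\ge1$, $R_i\ge1$ and $t\ge1$. For the fourth, $R_{i-1}=tR_i^6$ and $y_{i-1}=4y_i$ give

$$\frac{v_i\tau_i}{8\rho_{i-1}}=\frac{y_i^{3/2}}{320\cdot2^j}=\frac{20^{3/2}\,4^j}{320}>1 .$$

A successful stage leaves an error of at most $5y_iv_i^{1/6}=\rho_i$, as the next stage requires. The total time is less than $t$, and the total failure probability is at most $\sum_{j\ge1}8e^{-8\cdot16^j}<10^{-3}$. The final error is at most $\rho_k<3600R_k$.

Together with Section S3, this proves Theorem 2 with $C=10^6$. ∎

## S5 Recovery time and number of spikes

### S5.1 Proof of Corollary 3

(a) Let $t_*=R^{5/(6^k-1)}$. At $t=t_*$ we have $R_k=1$, so $\varepsilon_k\le C\le\varepsilon$. For $1\le t\le t_*$,

$$R_k=(t_*/t)^{(1-6^{-k})/5}\ge(t_*/t)^{1/6}.$$

By Theorem 2, $\varepsilon_k\le\varepsilon$ then forces $t\ge(C\varepsilon)^{-6}t_*$.

(b) If $\varepsilon_k(R,t)\le\varepsilon$, Theorem 2 gives $R_k\le K:=\max\{e,C\varepsilon\}$. Hence $R^{6^{-k}}\le Kt^{1/5}$, that is,

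$$k\ge\log_6\ln R-\log_6\ln(Kt^{1/5}).$$

Conversely, for $R\ge3$, take $k=\lceil\log_6\ln R\rceil$ and deadline $1$. Then $1\le R_k\le e$, and the ramps reach $|\alpha|\le eC$ with probability at least $0.999$.

Now hold $c$ fixed. The subsequent intervals are independent. By the first-passage formulas of Ref. [2, Section S2], their variance is at most the square of their mean, and the mean is

$$M(\alpha)=\sqrt{2\pi}\int_0^\infty x^{-1/2}e^{-2\alpha x-x^3/6}\,dx .$$

This function is continuous and strictly decreasing. Invert it at the sample mean of $n$ intervals. By Chebyshev's inequality, some $n=n(\varepsilon)$ determines $\alpha$ to within $\varepsilon$ with probability at least $0.99$, uniformly in $|\alpha|\le eC$. By Markov's inequality, these intervals take less than $100\,nM(-eC)$ with probability at least $0.99$. Neither cost depends on $R$. ∎

### S5.2 Unknown range

Use $c(s)=-(1-s)^{-3}$ for one preliminary interval. We will see that the spike always precedes the divergence at $s=1$. With $\omega=\max_{[0,1]}|W|$, we have

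$$\Big|\int\varphi^2dW\Big|\le\tfrac12\|\varphi'\|^2+2\omega^2\|\varphi\|^2.$$

Apply Eq. S3 to a half sine wave on $[b-\ell,b]$, where $0<\ell\le b\le T$ and $b<1$. The case $b=T$ follows by a limit. Since $\alpha$ is increasing, this gives

$$\theta+(1-b+\ell)^{-3}\le15/\ell^2+2\omega^2 . \tag{S14}$$

Taking $b=1-\ell$ and $\ell\to0$ shows that $T<1$. The second half of Eq. S3 and Poincaré's inequality then give

$$\pi^2/(2T^2)\le\theta+(1-T)^{-3}+2\omega^2 . \tag{S15}$$

With probability at least $0.999$, we have $\omega\le4$. In that event, Eq. S14 with $b=\ell=T$, together with Eq. S15, implies

$$|\theta|\le\hat R:=15/T^2+(1-T)^{-3}+32 .$$

In the same event, $\hat R=O(1+|\theta|)$. For $T\le1/2$ this follows from Eq. S15. For $T>1/2$, Eq. S14 with $b=T$ and $\ell=1-T$ gives $1/(8\ell^3)\le|\theta|+15/\ell^2+32$, so $\ell^{-3}=O(1+|\theta|)$.

Now run $\lceil\log_6\ln\hat R\rceil$ ramps with range $\hat R$ and deadline $1$. For every $\theta$, with probability at least $0.99$, this reaches $|\alpha|\le eC$ within total time $2$, using at most $\log_6\ln(3+|\theta|)+O(1)$ spikes.

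## S6 Estimates for the pit organ

This section is illustrative and is not used in the proofs.

In Ref. [2], temperature shifts the half-activation voltage by 30 mV per kelvin. The feedback lowers that voltage by $5\times10^{-3}$ mV per second and raises it by $10^{-3}$ mV per spike. Compensating one kelvin therefore takes about 6000 s after cooling and $3\times10^4$ spikes after warming.

For the same parameters, the units of $\theta$ and of time are about 2 mK and 32 ms. First-order perturbation of the Airy ground state gives the firing level a standard deviation

$$v^{1/6}\,\|g_*^2\|/\|g_*\|^2\approx0.65\,v^{1/6}.$$

A ramp across $\pm10$ K in 200 ms has $v\approx1600$ and leaves about 4.4 mK. A second ramp of similar duration, with $v\approx4$, leaves about 1.6 mK. These figures assume exact timing and extrapolate the normal form over the whole sweep.
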